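# Exact Minimax Regression in $\mathbf L_2$ with Aliasing and Non-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Summary.** A regression function from an ellipsoid is observed at equidistant points, with errors of finite Fisher information. The exact asymptotics of the minimax risk is found for every ellipsoid of uniformly bounded functions. The answer is an explicit expression which accounts for aliased frequencies. It agrees with Pinsker's value when aliasing is negligible, and may otherwise differ from it in the constant or in the rate. For Gaussian errors the bounds hold at every noise level, and give the exact constant in the passage from Pinsker's regime to noiseless recovery.

AMS 2020 *subject classification:* 62G08, 62C20, 62G20.

*Key words:* ellipsoid, asymptotic minimax risk, aliasing, Fisher information, van Trees inequality, optimal recovery.

## 1 Introduction

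The first exact constant in nonparametric minimax estimation is due to Pinsker (1980), who showed that linear estimators are asymptotically minimax over ellipsoids in white noise. Nussbaum (1985) and Golubev and Nussbaum (1990) developed the theory for regression over Sobolev classes.

Belitser and Levit (1996) considered general ellipsoids and an equidistant design. For Gaussian errors they proved that the minimax risk is equivalent to Pinsker's value $d_n$. Their lower bound requires one of two conditions $\mathcal F_1,\mathcal F_2$. Their upper bound requires one of two further conditions $\mathcal F_3,\mathcal F_4$, which make aliasing negligible. They also suggested (their Remark 4) that for non-Gaussian errors the same value is exact, with the inverse Fisher information in place of the variance.

Constants involving the Fisher information were obtained for Sobolev classes and random design by Efromovich (1996). Grama and Nussbaum (2002) proved a Gaussian approximation for Hölder classes and sufficiently regular likelihoods. In these works, and in the white noise approximations of Brown and Low (1996) and Reiss (2008), discretization has no effect on the answer. Allard (2025) bounds the remainder in Pinsker's theorem in the sequence model. Where discretization does matter, the results known to us give the risk only up to a factor. See Juditsky and Nemirovski (2018) and Pathak, Wainwright and Xiao (2024) for general observation operators, and DeVore et al. (2025) for small noise.

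We find the exact asymptotics without any of $\mathcal F_1$–$\mathcal F_4$ and without normality (Theorem 3). The ellipsoid need only be uniformly bounded, and the errors need only have finite Fisher information. In this generality $d_n$ is no longer the right value. For Gaussian errors the data reduce to

$$Z_j=\sum_{k\in\mathcal K_j}u_k\theta_k+\sigma n^{-1/2}\zeta_j ,$$

where $\mathcal K_j$ is a class of frequencies confounded by the design and the $\zeta_j$ are standard normal. We solve the linear minimax problem for these data exactly, with all the confounded coefficients retained. Under $\mathcal F_3$ or $\mathcal F_4$ the result confirms the suggestion of Belitser and Levit.

Our lower bound uses the van Trees inequality, as theirs does. Aliasing creates directions which carry much risk and little information, and on these we use two-point priors. The upper bound applies the minimax linear estimator to pseudo-observations, following the one-step idea (Bickel (1975), Cox (1983)). The preliminary fit is weighted by the linear estimator itself, and this removes the need for smoothness assumptions. Both bounds are proved for arbitrary designs.

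## 2 The model and main results

We observe

$$Y_i=f(t_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$

at nonrandom points $t_i=t_{in}$ of the torus $[0,1)^q$. The errors are iid with a known absolutely continuous density $p$, and $I=\int (p')^2/p<\infty$. No moments are assumed. Throughout,

$$\sigma^2=1/I ,$$

which is the variance when $p$ is Gaussian. Asymptotic relations refer to $n\to\infty$, with $p$ and the ellipsoid fixed unless stated otherwise.

Let $(\phi_k)$ be the real trigonometric basis. It consists of $1$, $\sqrt2\sin(2\pi l\cdot x)$ and $\sqrt2\cos(2\pi l\cdot x)$, with one $l$ from each pair $\pm l\in\mathbb Z^q\setminus\{0\}$. For $q=1$ these functions have the numbers $1$, $2l$ and $2l+1$. For $f=\sum\theta_k\phi_k$ and positive weights $a_k$ put

$$\|f\|_a^2=\sum_k a_k^2\theta_k^2,\qquad \Theta=\{f:\|f\|_a^2\le Q\},\qquad \mu_k=a_k^{-2}.$$

Our only assumption on the weights is

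$$\sum_k\mu_k<\infty . \tag{2.2}$$

It makes every $f\in\Theta$ continuous, with $|f|\le A=(2Q\sum\mu_k)^{1/2}$. If (2.2) fails, $\Theta$ contains trigonometric polynomials of arbitrarily large uniform norm. With $\|\cdot\|$ the $\mathbf L_2$-norm, the minimax risk is

$$r_n=\inf_{\hat f}\sup_\Theta\mathbf E_f\|\hat f-f\|^2 .$$

Write $Xf=(f(t_1),\dots,f(t_n))$, and let $|\cdot|$ be the Euclidean norm. For a linear map $Hy=\sum y_iH_i$ with $H_i\in\mathbf L_2$, define

$$R(H)=Qz(H)+\sigma^2\sum_i\|H_i\|^2,\qquad z(H)=\sup_{\|f\|_a\le1}\|f-HXf\|^2 . \tag{2.3}$$

This is the maximal risk of $HY$ under centred errors of variance $\sigma^2$. The functional $R$ is continuous and strongly convex, so it has a unique minimizer. From now on $H$ denotes this minimizer, and

$$D_n=R(H),\qquad \lambda_n=\sigma^2\|H\|_{\rm op}^2 .$$

**Theorem 1** *There is an absolute constant $C$ such that, for all $n$, $p$, $\Theta$ and all designs,*

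$$r_n\ge D_n-C\sqrt{\lambda_nD_n}.$$

We now construct the estimator. Let $\ell(x)=(1+(x-x_0)^2)^{1/2}$, with $x_0$ chosen so that $\mathbf E\ell'(\epsilon_1)=0$. Let $\Psi$ be the class of bounded functions $\psi$ with two bounded derivatives such that $\mathbf E\psi(\epsilon_1)=0$ and $\mathbf E\psi'(\epsilon_1)=1$. For $\psi\in\Psi$ define

$$\tilde f\in\arg\min_{g\in\Theta}\sum_i\|H_i\|\,\ell(Y_i-g(t_i)),\qquad
\hat f^{\psi}=\sum_i\Big(\tilde f(t_i)+\psi\big(Y_i-\tilde f(t_i)\big)\Big)H_i . \tag{2.4}$$

Only the values $\tilde f(t_i)$ with $H_i\ne0$ are used. By strict convexity they are unique and depend continuously on $Y$.

**Theorem 2** *For any sequence of designs with $\lambda_n=o(D_n)$ there are $\psi_n\in\Psi$ such that*

$$\sup_\Theta\mathbf E_f\|\hat f^{\psi_n}-f\|^2\le D_n(1+o(1)).$$

Call a design *equidistant* if its points run through a finite subgroup of the torus, of order $m$ say, visiting each element equally often. The basic case is $t_i=i/n$. Product grids and replicated designs are also included.

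For such a design the indices split into classes $\mathcal K_0,\dots,\mathcal K_m$ with

$$X\phi_k=0\quad(k\in\mathcal K_0),\qquad X\phi_k=u_k\xi_j\quad(k\in\mathcal K_j,\ j\ge1). \tag{2.5}$$

Here the vectors $\xi_j$ are orthogonal, $|\xi_j|^2=n$, and $u_k^2\in\{1,2\}$ (Proposition 1). Put

$$\rho_n=\sup\{\|f\|^2:\ \|f\|_a\le1,\ Xf=0\},$$

so that $Q\rho_n$ is the squared error of optimal recovery from noiseless data. For $j\ge1$ and $z>\rho_n$ let $M_j=\max_{\mathcal K_j}\mu_k$ and

$$F_j(\tau)=\sum_{k\in\mathcal K_j}\frac{u_k^2}{1-\tau a_k^2},\qquad
v_j(z)=\max_{z<\tau<M_j}\frac{1-z/\tau}{F_j(\tau)}, \tag{2.6}$$

with $v_j(z)=0$ for $z\ge M_j$. Lemma 2 shows how to find $\rho_n$ from the zeros of the $F_j$. The following is our main result.

**Theorem 3** *For equidistant designs, $\lambda_n\le\sigma^2/n$ and*

$$D_n=\inf_{z>\rho_n}\Big\{Qz+\frac{\sigma^2}{n}\sum_{j=1}^m v_j(z)\Big\}. \tag{2.7}$$

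*For every ellipsoid satisfying (2.2) and every error density with finite Fisher information,*

$$r_n=D_n(1+o(1)),$$

*and $\hat f^{\psi_n}$ is asymptotically minimax. If the errors are Gaussian, then for all $n$, $\sigma$ and $\Theta$,*

$$D_n-C\sigma\sqrt{D_n/n}\ \le\ r_n\ \le\ D_n . \tag{2.8}$$

**Remark 1.** Let $\tau_j$ be the maximizer in (2.6), and put $w_k=u_k/(1-\tau_ja_k^2)$ for $k\in\mathcal K_j$. The linear estimator corresponding to a given $z$ in (2.7) is

$$\hat\theta_k=\frac{w_k}{\sum_{l\in\mathcal K_j}w_l^2}\cdot\frac{\xi_j\cdot Y}{n},\qquad k\in\mathcal K_j,\quad M_j>z,$$

with all other coefficients zero. By strong convexity, $H$ is the limit of these maps along any minimizing sequence of $z$. The ratio $w_k/u_k$ is positive for the leading frequency of a class and negative for all its aliases.

To compare $D_n$ with Pinsker's value, write the latter as

$$d_n=\min_{c\ge0}\Big\{Qc^2+\frac{\sigma^2}{n}\sum_k(1-ca_k)_+^2\Big\}.$$

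**Corollary 1** *For equidistant designs, $nd_n\to\infty$ and*

$$\max\{Q\rho_n,\ d_n-2^q\sigma^2/n\}\le D_n\le d_n+Q\rho_n . \tag{2.9}$$

*Hence $r_n\sim d_n$ if $\rho_n=o(d_n)$, and $r_n\sim Q\rho_n$ if $d_n=o(\rho_n)$.*

**Remark 2.** For $t_i=i/n$, the conditions of Belitser and Levit for the upper bound are

$$\mathcal F_3:\ \max_{k\le n}\sum_{l\ge1}\mu_{k+ln}=o(1/n),\qquad\quad \mathcal F_4:\ \sum_{k\ge n}\mu_k=o(d_n).$$

Each implies (2.2). The indices $1,\dots,n-1$ lie in different classes $\mathcal K_j$, $j\ge1$, and each such class is contained in two residue classes modulo $n$. So Lemma 2(i) gives

$$\rho_n\le3\min\Big\{\sum_{k\ge n}\mu_k,\ \ \mu_n+2\max_{k\le n}\sum_{l\ge1}\mu_{k+ln}\Big\}.$$

Condition $\mathcal F_3$ at $n-1$ controls $\mu_n$, so either condition implies $\rho_n=o(d_n)$. Corollary 1 therefore contains their asymptotic formula and proves its conjectured non-Gaussian form.

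**Corollary 2** *For equidistant designs, (2.8) also holds for the minimax risk in which the supremum is taken over $\Theta$ and over all centred error distributions of variance $\sigma^2$.*

Indeed, the Gaussian law gives the lower bound, and $HY$ has maximal risk $D_n$ under each such distribution.

## 3 Examples

**Example 1.** Let $q=1$, fix $a_1>0$, and let $a_{2l}=a_{2l+1}=l^\alpha$ with $\alpha>1/2$. Observe each of the points $1/m,\dots,m/m$ exactly $n/m$ times. For $0\le x<1/2$ put

$$F(x,\tau)=\sum_{l\in\mathbb Z}\frac1{1-\tau|x+l|^{2\alpha}} .$$

Let $\rho(x)$ be its zero in $((1-x)^{-2\alpha},x^{-2\alpha})$, and let $\rho^*=\sup_x\rho(x)$. With the supremum over an empty set equal to zero, define

$$v(x,z)=\sup_{z<\tau<x^{-2\alpha}}\frac{1-z/\tau}{F(x,\tau)},\qquad
\Lambda_\alpha(s)=\inf_{z>\rho^*}\Big\{z+2s\int_0^{1/2}v(x,z)\,dx\Big\}.$$

**Corollary 3** *Let $m\to\infty$ and $s_n=\sigma^2m^{2\alpha+1}/(Qn)\to s\in[0,\infty)$. Suppose that $p$ is fixed, or that it is Gaussian with a variance depending arbitrarily on $n$. Then*

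$$r_n=Qm^{-2\alpha}\big(\Lambda_\alpha(s)+o(1)\big).$$

*Moreover $P_\alpha(s)<\Lambda_\alpha(s)\le P_\alpha(s)+\rho^*$, where*

$$P_\alpha(s)=(2\alpha+1)^{\frac1{2\alpha+1}}\big(2\alpha s/(\alpha+1)\big)^{\frac{2\alpha}{2\alpha+1}}$$

*is Pinsker's value in the same normalization.*

*Proof.* Measure $\mu_k$, $\tau$ and $z$ in units of $m^{-2\alpha}$. Each $x=l/m\in(0,1/2)$ gives two classes with $F_j=F(x,\cdot)$. For the class of the constant, $F_j\to F(0,\cdot)$. All remaining indices have $\mu_k\le4^\alpha$. The function $\rho(x)$ is continuous and tends to $4^\alpha$ as $x\uparrow1/2$. Hence $m^{2\alpha}\rho_n\to\rho^*$ by Lemma 2(i).

Fix $z>\rho^*$. The ratio $(1-z/\tau)/F(x,\tau)$, extended by zero for $\tau\ge x^{-2\alpha}$, is continuous on $(0,1/2)\times[z,\infty)$. So $v(\cdot,z)$ is continuous, and $0\le v\le1$ by Lemma 2. Therefore $m^{-1}\sum_jv_j(z)\to2\int_0^{1/2} v(x,z)\,dx$. These sums are nonincreasing in $z$, so the infima in (2.7) converge as well. Theorem 3 now gives the first assertion. In the Gaussian case we use (2.8) and $\sigma^2/(nD_n)=O(s_n/m)$.

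A direct calculation gives

$$P_\alpha(s)=\inf_{z>0}\Big\{z+2s\int_0^\infty(1-\sqrt z\,x^\alpha)_+^2\,dx\Big\}.$$

The upper bound on $\Lambda_\alpha$ then follows from Lemma 2(ii). For the lower bound, extend $v$ to $z=\rho^*$ by its right limit, so that the infimum defining $\Lambda_\alpha$ is attained. For $0<x<z^{-1/(2\alpha)}\le1/2$ take $\tau=\sqrt z\,x^{-\alpha}$. Since $0<F(x,\tau)<(1-\tau x^{2\alpha})^{-1}$, we get $v(x,z)>(1-\sqrt z\,x^\alpha)^2$. This proves the strict inequality for $s>0$. For $s=0$ it reads $0<\rho^*$. □

With $m=n$ and Gaussian errors, Corollary 3 gives the exact constant, for this class, in the transition whose order was found by DeVore et al. (2025). For $\alpha=1$ the series sums in closed form, $\rho^*=4$, and

$$v(x,z)=\sup_{x<y<z^{-1/2}}\frac{(1-zy^2)(\cos2\pi x-\cos2\pi y)}{\pi y\sin2\pi y}.$$

**Example 2.** Give the frequency $l\in\mathbb Z^q$ the mixed smoothness weight $\prod_i\max(1,|l_i|)^\alpha$, with $\alpha>1/2$. Take the full grid with $n=N^q$ points.

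**Corollary 4** *In this case $r_n\sim d_n$ if and only if $q\le2\alpha+1$. Otherwise $r_n\sim Q\rho_n\asymp n^{-2\alpha/q}$.*

*Proof.* The standard count $\#\{k:a_k\le x\}\asymp x^{1/\alpha}\log^{q-1}x$ gives $d_n\asymp(n^{-1}\log^{q-1}n)^{2\alpha/(2\alpha+1)}$.

The function $\sin2\pi Nx_1$ vanishes on the grid, so $\rho_n\ge N^{-2\alpha}$. Every coset of $N\mathbb Z^q$ has a representative with all $|l_i|\le N/2$. By the product form of the weights, the sum of the $\mu_k$ over the rest of the coset is $O(N^{-2\alpha})$. Also $\mu_k\le(N/2)^{-2\alpha}$ on $\mathcal K_0$. Thus $\rho_n\asymp N^{-2\alpha}$ by Lemma 2(i), and Corollary 1 applies. □

For $q-1\le2\alpha\le q$, Pinsker's value is therefore exact although no interpolation method has squared error $o(1/n)$.

**Example 3.** Conditions $\mathcal F_3,\mathcal F_4$ cannot simply be deleted from the formula $r_n\sim d_n$, even for $t_i=i/n$ and fixed Gaussian errors. Let $a_1=1$. Put $a_{2l}=a_{2l+1}=j$ if $l=2^j$, $j\ge1$, and $a_{2l}=a_{2l+1}=l$ otherwise.

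Take $n=2^J$. For the class of the constant, $F_j(c/J)\to1-2/c$ for each $c>0$. By Lemma 2(i), the other classes contribute $O(J^{-2})$ to $\rho_n$. Hence $\rho_n\sim2/J$. Since $(1-ca_k)_+^2\le\mu_k/c^2$, we have $d_n=O(n^{-1/2})$. So along this sequence

$$r_n\sim 2Q/\log_2n .$$

## 4 Proofs

**Proposition 1** *For an equidistant design (2.5) holds. Each $\mathcal K_j$, $j\ge1$, is infinite, and $u_k^2=2$ occurs in at most $2^q$ classes.*

*Proof.* Each frequency restricts to a character $\chi$ of the subgroup. Every character arises from infinitely many frequencies, and distinct characters are orthogonal.

A pair $\chi\ne\bar\chi$ gives the two vectors $\sqrt2\operatorname{Re}\chi$ and $\sqrt2\operatorname{Im}\chi$, with $u_k=\pm1$. A real character gives the vector $\chi$ itself. Its sines vanish, its cosines have $u_k=\sqrt2$, and the constant has $u_k=1$. The character group has $q$ generators, so at most $2^q$ characters are real. □

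Let $\mathcal H$ be the Hilbert space with norm $\|\cdot\|_a$, and put $Bf=f-HXf$. The next lemma is a form of the classical duality between minimax and Bayes linear estimation (Läuter (1975), Pilz (1986)).

**Lemma 1** *For any design, with $z=z(H)$, there are finitely many $f_j$ orthogonal in $\mathcal H$, orthonormal $e_j\in\mathbf L_2$ and numbers $b_j>0$ such that*

$$Bf_j=\sqrt{b_j}\,e_j,\quad z\|f_j\|_a^2=b_j,\quad \sum_j b_j=Qz,\quad
\sigma^2Hy=\sum_j\sqrt{b_j}\,(Xf_j\cdot y)\,e_j. \tag{4.1}$$

*Put $x_j=|Xf_j|^2/\sigma^2$, $\kappa_j=b_jx_j$ and $T_j=\langle f_j,e_j\rangle$. Then*

$$\kappa_j\le\lambda_n,\qquad T_j=\sqrt{b_j}\,(1+x_j),\qquad \sum_j(b_j+\kappa_j)=D_n. \tag{4.2}$$

*Proof.* The operator $B:\mathcal H\to\mathbf L_2$ is compact. It is nonzero because $X$ has a nontrivial kernel. So the largest eigenvalue $z$ of $B^*B$ is isolated and has a finite-dimensional eigenspace $\mathcal E$. For any linear $U:\mathbb R^n\to\mathbf L_2$, first-order perturbation of this eigenvalue gives

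$$z(H+tU)=z-2t\min_{f\in\mathcal E,\ \|f\|_a=1}\langle Bf,UXf\rangle+o(t),\qquad t\downarrow0 .$$

Consider the operators $BPX^*$, where $P\ge0$ is supported on $\mathcal E$ and has trace $Q$. They form a compact convex set. If $\sigma^2H$ were outside it, separation in the Hilbert–Schmidt product would give a $U$ with

$$Q\langle Bf,UXf\rangle\ge\sigma^2\langle U,H\rangle_{HS}+1$$

for all unit $f\in\mathcal E$. Then $R(H+tU)\le R(H)-2t+o(t)$, contradicting minimality.

Hence $\sigma^2H=BPX^*$ for one such $P$. Write $P=\sum f_j\otimes f_j$ with nonzero orthogonal $f_j\in\mathcal E$. The $Bf_j$ are orthogonal with $\|Bf_j\|^2=z\|f_j\|_a^2$, which gives (4.1).

From (4.1), $\sigma^2H^*e_j=\sqrt{b_j}Xf_j$. So $\kappa_j=\sigma^2|H^*e_j|^2\le\lambda_n$ and $\sum\kappa_j=\sigma^2\sum\|H_i\|^2$. Finally, $T_j=\langle Bf_j,e_j\rangle+Xf_j\cdot H^*e_j=\sqrt{b_j}(1+x_j)$. □

*Proof of Theorem 1.* Fix $\lambda>\lambda_n$. Divide $r_n$, $D_n$, $b_j$, $\kappa_j$, $T_j^2$ and all squared errors by $\lambda$, and write $D$ for the rescaled $D_n$. Then $\kappa_j\le1$. It suffices to prove $r_n\ge D-C\sqrt D$ and then let $\lambda\downarrow\lambda_n$. We may assume $D\ge256$.

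Consider $f=\sum\eta_jf_j$. By (4.1), $f\in\Theta$ whenever $\sum b_j\eta_j^2\le\sum b_j$. For a prior supported on this set, Bessel's inequality gives $r_n\ge\sum_j\mathcal R_j$, where $\mathcal R_j$ is the Bayes risk for estimating $\langle f,e_j\rangle$. When the other coordinates are fixed, this functional equals $T_j\eta_j$ plus a constant, and the Fisher information about $\eta_j$ is $x_j$.

Let $J_1=\{j:b_j>D^{1/4}\}$, and let $J_2$ be its complement. We put independent priors on the two groups.

*The group $J_1$.* Let the $\eta_j$ be independent random signs. Fix the other coordinates, and let $p_t$ be the density of $Y$ when $\eta_j=t$. The derivative of $t\mapsto\sqrt{p_t}$ has squared $L_2(\mathbb R^n)$-norm $x_j/4$. Therefore $\int(\sqrt{p_1}-\sqrt{p_{-1}})^2\le x_j$. By the Cauchy–Schwarz inequality, the conditional Bayes risk satisfies

$$T_j^2\int\frac{2p_1p_{-1}}{p_1+p_{-1}}\ \ge\ T_j^2\Big(\int\sqrt{p_1p_{-1}}\Big)^2\ \ge\ T_j^2(1-x_j)=(b_j+\kappa_j)(1-x_j^2).$$

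Here $(b_j+\kappa_j)x_j^2\le2/b_j\le2b_j/\sqrt D$. Consequently

$$\sum_{J_1}\mathcal R_j\ge\sum_{J_1}(b_j+\kappa_j)-2\sqrt D. \tag{4.3}$$

*The group $J_2$.* Suppose it is nonempty. In the rest of the proof sums run over $J_2$, and $\mathbf E$ refers to a standard Gaussian vector $\zeta=(\zeta_j)_{j\in J_2}$. Put

$$S=\sum b_j\zeta_j^2,\qquad \beta=\mathbf ES=\sum b_j,\qquad s^2=\operatorname{Var}S=2\sum b_j^2 .$$

Take $\gamma>0$ and a Lipschitz function $g$ with $\mathbf Eg(S)^2>0$, such that $g(S)=0$ when $\gamma^2S>\beta$. Let $w=g(S)/(\mathbf Eg(S)^2)^{1/2}$. The prior is defined by giving $(\eta_j/\gamma)_{j\in J_2}$ the density $w^2$ with respect to the standard Gaussian law. The whole prior is then supported on $\Theta$.

The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk for an affine function of a scalar parameter from below. The bound is the squared slope divided by the sum of the Fisher informations of the data and of the prior. Applying it given the other coordinates, and then using Jensen's inequality, we obtain

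$$\mathcal R_j\ge\frac{\gamma^2T_j^2}{\gamma^2x_j+I_j},\qquad
I_j=\mathbf E(\zeta_jw-2\partial_jw)^2=2-\mathbf E\zeta_j^2w^2+4\mathbf E(\partial_jw)^2 .$$

The last equality is Gaussian integration by parts. Now use $u^2/v\ge2cu-c^2v$ with $c=\gamma\sqrt{b_j}$. By (4.2),

$$\mathcal R_j\ge\kappa_j\big(1-(1-\gamma^2)^2\big)+\gamma^2b_j\mathbf E\zeta_j^2w^2-4\gamma^2b_j\mathbf E(\partial_jw)^2 .$$

Summation gives $\sum\mathcal R_j\ge\sum(b_j+\kappa_j)-\Delta$, where

$$\Delta=D(1-\gamma^2)^2+\frac{\mathbf E\big[(\beta-\gamma^2S)g(S)^2\big]+16\gamma^2\,\mathbf E\big[g'(S)^2\sum b_j^3\zeta_j^2\big]}{\mathbf Eg(S)^2}. \tag{4.4}$$

It remains to choose $\gamma$ and $g$ so that $\Delta\le C\sqrt D$.

Suppose first that $s\le4\sqrt D$. Take $\gamma=1$ and $g(S)=(\beta-S)_+$. We have $\mathbf E(S-\beta)^4=3s^4+48\sum b_j^4\le15s^4$. Hölder's inequality then gives

$$2\mathbf Eg(S)=\mathbf E|S-\beta|\ge s/\sqrt{15},$$

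so $\mathbf Eg(S)^2\ge s^2/60$. Also $\mathbf Eg(S)^3\le15^{3/4}s^3$ and $\sum b_j^3\le s^3$. Thus $\Delta$ is at most an absolute multiple of $s$, as required.

Suppose now that $s>4\sqrt D$. Since $s^2\le2D^{1/4}\beta$, we have $s/\beta\le D^{-1/4}/2\le1/8$. Consider

$$g_y(S)=(\sqrt D-|S-y|)_+,\qquad |y-\beta|\le3s .$$

By Chebyshev's inequality, $|S-\beta|\le2s$ with probability at least $3/4$. Also $\sum b_j^3\le D^{3/2}$. Integrating over the stated range of $y$, we get

$$\int\mathbf Eg_y(S)^2dy\ge\tfrac12D^{3/2},\qquad
\int\mathbf E\Big[g_y'(S)^2\sum b_j^3\zeta_j^2\Big]dy\le2D^2 .$$

So there is a $y$ at which the first integrand is positive and the second is at most $4\sqrt D$ times the first. Take $g=g_y$ and $\gamma^2=\beta/(y+\sqrt D)$.

Since $|y+\sqrt D-\beta|\le4s\le\beta/2$, we have $\gamma^2\le2$ and $|1-\gamma^2|\le4D^{-1/4}$. On the support of $g$, $0\le\beta-\gamma^2S\le4\sqrt D$. Hence (4.4) gives $\Delta\le(16+4+128)\sqrt D$.

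Together with (4.2) and (4.3), this proves the theorem. □

We turn to the linear problem within one class $\mathcal K_j$, $j\ge1$, and drop the index $j$. Sequences are indexed by the class, and $a\theta=(a_k\theta_k)$. Let $M'$ be the second largest $\mu_k$, counted with multiplicity, and put

$$\rho=\sup\{|\theta|^2:\ |a\theta|\le1,\ u\cdot\theta=0\}.$$

By (2.5), $\rho_n$ is the largest of these $m$ numbers and of the $\mu_k$, $k\in\mathcal K_0$. Call a sequence $h$ *$z$-feasible* if

$$|\theta-(u\cdot\theta)h|^2\le z|a\theta|^2\quad\text{for all }\theta\text{ with }|a\theta|<\infty .$$

**Lemma 2**

*(i) $M'\le\rho\le\min\{M,\ 3(\sum\mu_k-M)\}$. If $M'<M$, then $\rho$ is the unique zero of $F$ in $(M',M)$, and $F>0$ on $(\rho,M)$.*

*(ii) For every $c\ge0$ there is a $(\rho+c^2)$-feasible $h$ with $|h|\le(1-c/\sqrt M)_+$.*

*(iii) For $z>\rho$, the least value of $|h|^2$ over $z$-feasible $h$ is $v(z)$. If $z<M$, it is attained at $h=w/|w|^2$, where $w_k=u_k/(1-\tau a_k^2)$ and $\tau$ is the maximizer in (2.6).*

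*Proof.* For $\tau\in(M',M)$ define $w=w(\tau)$ as in (iii). Then $|aw|<\infty$ by (2.2), and

$$w_k-u_k=\tau a_k^2w_k,\qquad u\cdot w=F,\qquad |w|^2=F+\tau|aw|^2=(\tau F)'. \tag{4.5}$$

(i) The span of the two leading coordinates contains a nonzero vector orthogonal to $u$, so $M'\le\rho\le M$.

Let $u\cdot\theta=0$ and $|a\theta|\le1$. By the Cauchy–Schwarz inequality, the squared leading coordinate of $\theta$ is at most $2(\sum\mu_k-M)$. The other coordinates contribute at most $M'$ to $|\theta|^2$. This proves the remaining bound on $\rho$.

Let $M'<M$. On $(M',M)$ the function $F$ increases strictly from $-\infty$ to $\infty$. By (4.5), its zero is at most $\rho$. The supremum defining $\rho$ is attained, by compactness, and hence $\rho<M$. At a maximizer $\theta$, the sequence $(1-\rho a_k^2)\theta_k$ is proportional to $u_k$. So $\theta$ is proportional to $w(\rho)$, and $F(\rho)=0$.

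(ii) Put $h^0_k=\mu_ku_k/\sum_l\mu_lu_l^2$. Then $u\cdot h^0=1$, and $|h^0|\le1$ because $u_k^2\ge1$. Write $\theta=th^0+\theta^0$ with $t=u\cdot\theta$. Then $u\cdot\theta^0=0$ and $|a\theta|^2=t^2|ah^0|^2+|a\theta^0|^2$. For $h=(1-c/\sqrt M)_+h^0$ we obtain

$$|\theta-th|\le c\,|t|\,|ah^0|+\sqrt\rho\,|a\theta^0|\le\sqrt{\rho+c^2}\,|a\theta| .$$

(iii) If $z\ge M$, then $h=0$ is feasible. Let $\rho<z<M$. The function $(\tau-z)/(\tau F(\tau))$ is positive on $(z,M)$ and vanishes at both ends. At a maximum point, differentiation and (4.5) give

$$F/|w|^2=1-z/\tau,\qquad v(z)=|w|^{-2}. \tag{4.6}$$

Take $h=w/|w|^2$ and consider the quadratic form

$$\mathcal P(\theta)=z|a\theta|^2-|\theta-(u\cdot\theta)h|^2 .$$

By (4.6), $w-(u\cdot w)h=(z/\tau)w$. The associated bilinear form therefore satisfies, by (4.5),

$$\mathcal P(w,\theta)=z\,(aw)\cdot(a\theta)-(z/\tau)(w-u)\cdot\theta=0\quad\text{for all }\theta .$$

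Since $u\cdot w>0$, every $\theta$ equals $tw+\theta^0$ with $u\cdot\theta^0=0$. So $\mathcal P(\theta)=z|a\theta^0|^2-|\theta^0|^2\ge0$, and $h$ is feasible.

If $h'$ is any feasible sequence, then $\mathcal P(w)=0$ gives

$$|w|-F|h'|\le|w-Fh'|\le\sqrt z\,|aw|=(z/\tau)|w| .$$

By (4.6), $|h'|\ge1/|w|=|h|$. □

The upper bound requires an estimate of an empirical process which is uniform over designs. Let $\omega_i\ge0$ with $\sum\omega_i^2\le1$. For $\delta>0$ put

$$G_\delta=\Big\{g\in2\Theta:\sum_i\omega_i^2g(t_i)^2\le\delta^2\Big\},\qquad
\Omega(\delta)=\inf_{N\ge0}\Big\{N\delta^2+8Q\sum_{k>N}\mu_k\Big\}.$$

Then $G_{2A}=2\Theta$. By (2.2), $\Omega$ is bounded and $\Omega(\delta)\to0$ as $\delta\to0$. For a Lipschitz function $\chi$ write

$$\bar\chi(e,u)=\chi(e+u)-\chi(e)-\mathbf E[\chi(\epsilon_1+u)-\chi(\epsilon_1)] .$$

**Lemma 3** *Let $\chi$ be $L$-Lipschitz, and let $V_i$ be elements of a Hilbert space with $\|V_i\|\le\omega_i$. Then, with an absolute constant $C$,*

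$$W(\delta)=\sup_{g\in G_\delta}\Big\|\sum_i\bar\chi(\epsilon_i,g(t_i))V_i\Big\|
\quad\text{satisfies}\quad \big(\mathbf EW(\delta)^4\big)^{1/2}\le CL^2\Omega(\delta).$$

*Proof.* Let $\Phi_i\in\mathcal H$ represent evaluation at $t_i$. On $\mathcal H$ define

$$\mathcal S=\sum_i\omega_i^2\,\Phi_i\otimes\Phi_i,\qquad \Gamma=(4Q)^{-1}\mathrm{Id}+\delta^{-2}\mathcal S .$$

Then $\langle g,\Gamma g\rangle_a\le2$ on $G_\delta$.

Let $\eta_i$ be independent random signs, and write $\|Z\|_4=(\mathbf EZ^4)^{1/4}$. For real $c_i$, the symmetrization and contraction inequalities (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12) give

$$\Big\|\sup_{G_\delta}\Big|\sum_i c_i\bar\chi(\epsilon_i,g(t_i))\Big|\Big\|_4\le4L\Big\|\sup_{G_\delta}\Big|\sum_i\eta_ic_ig(t_i)\Big|\Big\|_4 .$$

The last supremum is at most $\sqrt2\,\|\sum\eta_ic_i\Gamma^{-1/2}\Phi_i\|_a$. The fourth moment of this norm is at most three times the square of its second moment. So the square of the left side is at most $CL^2\sum c_i^2\langle\Phi_i,\Gamma^{-1}\Phi_i\rangle_a$.

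Apply this to each coordinate of the $V_i$ in an orthonormal basis, and add the results by Minkowski's inequality. With $s_1\ge s_2\ge\dots$ the eigenvalues of $\mathcal S$, we get

$$\big(\mathbf EW(\delta)^4\big)^{1/2}\le CL^2\operatorname{tr}(\mathcal S\Gamma^{-1})\le CL^2\sum_l\min(\delta^2,4Qs_l).$$

The functions $\phi_k/a_k$ form an orthonormal basis of $\mathcal H$. Therefore

$$\sum_{l>N}s_l\le\sum_{k>N}\mu_k\sum_i\omega_i^2\phi_k(t_i)^2\le2\sum_{k>N}\mu_k ,$$

which completes the proof. □

*Proof of Theorem 2.* Put $\omega_i=\sigma\|H_i\|/\sqrt{D_n}$. Then $\sum\omega_i^2\le1$, and

$$\omega^*=\max_i\omega_i\le\sqrt{\lambda_n/D_n}\to0 .$$

Fix $\psi\in\Psi$. The constants $c,C$ below may depend on $p$, $\Theta$ and $\psi$, but not on $n$ or $f\in\Theta$.

Let $W_1$ be the variable of Lemma 3 with $\chi=\ell$ and $V_i=\omega_i$. Let $W_2$ be the one with $\chi=\psi$ and $V_i=\sigma H_i/\sqrt{D_n}$. Write $g=f-\tilde f\in2\Theta$, $g_i=g(t_i)$ and $\hat\delta^2=\sum\omega_i^2g_i^2$.

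The function $u\mapsto\mathbf E[\ell(\epsilon_1+u)-\ell(\epsilon_1)]$ vanishes at $0$ together with its derivative. Its second derivative is positive and continuous. So it is at least $cu^2$ for $|u|\le2A$. The definition of $\tilde f$ gives $\sum\omega_i[\ell(\epsilon_i+g_i)-\ell(\epsilon_i)]\le0$, and hence

$$c\sum_i\omega_ig_i^2\le W_1(\delta)\qquad\text{whenever }\hat\delta\le\delta. \tag{4.7}$$

In particular $\hat\delta^2\le\omega^*W_1(2A)/c$. Thus $\mathbf P(\hat\delta>\delta)\le C\omega^*/\delta^2$.

Put $\nu(u)=\mathbf E\psi(\epsilon_1+u)-u$, so that $|\nu(u)|\le Cu^2$. By (2.4),

$$\hat f^\psi-f=\Big(-Bf+\sum_i\psi(\epsilon_i)H_i\Big)+U,\qquad
U=\sum_i\big(\bar\psi(\epsilon_i,g_i)+\nu(g_i)\big)H_i .$$

By (2.3), the first term has mean squared norm at most $D_n\max\{1,\mathbf E\psi(\epsilon_1)^2/\sigma^2\}$.

By (4.7), $\sigma\|U\|/\sqrt{D_n}\le W_2(\delta)+CW_1(\delta)$ whenever $\hat\delta\le\delta$. The same bound with $\delta=2A$ always holds. Lemma 3 and the Cauchy–Schwarz inequality now yield

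$$\sup_\Theta\mathbf E_f\|U\|^2\le CD_n\big(\Omega(\delta)+\sqrt{\omega^*}/\delta\big).$$

Letting $n\to\infty$ and then $\delta\to0$, we obtain

$$\limsup_n D_n^{-1}\sup_\Theta\mathbf E_f\|\hat f^\psi-f\|^2\le\max\{1,\mathbf E\psi(\epsilon_1)^2/\sigma^2\}. \tag{4.8}$$

Finally, $\psi_0=-\sigma^2p'/p$ has mean zero and variance $\sigma^2$ under $p$. Take smooth compactly supported $\chi_k\to\psi_0$ in $L_2(p)$. Integration by parts gives $\mathbf E\chi_k'(\epsilon_1)=\sigma^{-2}\mathbf E(\chi_k\psi_0)(\epsilon_1)\to1$. So for large $k$ the functions

$$\big(\chi_k-\mathbf E\chi_k(\epsilon_1)\big)\big/\mathbf E\chi_k'(\epsilon_1)$$

belong to $\Psi$, and their variances tend to $\sigma^2$. By (4.8), it suffices to let $k=k(n)$ increase slowly enough. □

*Proof of Theorem 3 and Corollary 1.* Let $z=z(H)$, so that $z\ge\rho_n$. Let $h_j$ consist of the Fourier coefficients of $H\xi_j$ with indices in $\mathcal K_j$. Testing (2.3) on functions whose coefficients are supported in $\mathcal K_j$ shows that $h_j$ is $z$-feasible. Moreover,

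$$\sum_i\|H_i\|^2\ge n^{-1}\sum_j|h_j|^2 .$$

Conversely, take any $z\ge\rho_n$ and any $z$-feasible $h_j$, viewed as functions. The map $H'y=n^{-1}\sum_j(\xi_j\cdot y)h_j$ satisfies

$$z(H')\le z,\qquad \sum_i\|H_i'\|^2=n^{-1}\sum_j|h_j|^2,\qquad \|H'\|^2_{\rm op}=n^{-1}\max_j|h_j|^2 .$$

By uniqueness, $H$ has this form, with the shortest feasible $h_j$. Lemma 2(ii) with $c=0$ gives $|h_j|\le1$, so $\lambda_n\le\sigma^2/n$.

The shortest lengths are nonincreasing in $z$. Restricting to $z>\rho_n$ therefore does not change the infimum, and Lemma 2(iii) gives (2.7).

Next we prove (2.9). The choice $z=\rho_n+c^2$ and Lemma 2(ii) give $D_n\le d_n+Q\rho_n$. Clearly $D_n\ge Q\rho_n$.

For the remaining inequality let $z=c^2>\rho_n$. By Lemma 2(i), an index $k$ with $ca_k<1$ is the unique leading index of some $\mathcal K_j$, $j\ge1$. At $\tau=c/a_k$ we have $0<F_j(\tau)\le u_k^2/(1-ca_k)$. Hence

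$$v_j(z)\ge(1-ca_k)^2/u_k^2 .$$

By Proposition 1, this gives $D_n\ge d_n-2^q\sigma^2/n$.

For every $c>0$,

$$nd_n\ge\min\Big\{nQc^2,\ \sigma^2\sum_k(1-ca_k)_+^2\Big\}.$$

Letting $n\to\infty$ and then $c\to0$ shows that $nd_n\to\infty$. So $nD_n\to\infty$ and $\lambda_n=o(D_n)$. Theorems 1 and 2 now give $r_n\sim D_n$ and the minimaxity of $\hat f^{\psi_n}$.

For Gaussian errors $HY$ has maximal risk $D_n$, and (2.8) follows from Theorem 1. □

**Remark 3.** For designs which are not equidistant, we have proved $r_n\sim D_n$ only under the condition $\lambda_n=o(D_n)$. One can bound $\lambda_n$ without computing $H$, since

$$\lambda_n\le\sup\{\|f\|^2:\ f\in\Theta,\ |Xf|\le\sigma\}.$$

To see this, let $e$ be a unit eigenvector of $\sigma^2HH^*$ with eigenvalue $\lambda_n>0$, and put $f=\sum\sqrt{b_j}\langle e,e_j\rangle f_j$. By (4.1), $|Xf|^2=\sigma^2\lambda_n$ and $f=Bf+\lambda_ne$, with $\langle Bf,e\rangle\ge0$. Also $z\|f\|_a^2=\|Bf\|^2\le(Qz)^2$. Take $t^2=\min\{1/\lambda_n,\ Qz/\|Bf\|^2\}$. Then $tf\in\Theta$, $|X(tf)|\le\sigma$, and $\|tf\|^2\ge t^2(\|Bf\|^2+\lambda_n^2)\ge\lambda_n$.
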